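\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,a4wide,hyperref}
\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\He}{\mathbf H_e}
\newcommand{\one}{\mathbf 1}
\newcommand{\brho}{\bar\rho}
\newcommand{\lo}{\underline\lambda}
\newcommand{\up}{\overline\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\title[Optimal sparse recovery from joint deviations]{Optimal Sparse Recovery Guarantees from Joint Deviations of Extreme Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dallaporta and De Castro showed how deviation inequalities for the extreme eigenvalues of column submatrices yield stable and robust sparse recovery (SRSR), with no independence assumption. We enlarge their recovery region for every rate function, and we find the best possible theorem of this kind in two settings, for $n\times p$ matrices with $n/p\to0$. If the two extreme eigenvalues jointly obey the real Wishart deviation rate, then $n>(2e+\eps)s\log(p/n)$ measurements suffice. This is the Donoho--Tanner constant, whereas the sharp restricted isometry condition gives about $9.8$ from the same information. The constant $2e$ is optimal over this class of ensembles, and we compute the exact worst-case exponent of the failure probability. If only the smallest eigenvalue and the column norms are controlled, we obtain the optimal constant and the optimal exponent for every continuous rate function.
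\end{abstract}
\maketitle

\section{Introduction}

\subsection{Stable and Robust Sparse Recovery (SRSR)}
Let $\M$ be a real or complex $n\times p$ matrix. An unknown vector $x_0$ is observed through $y=\M x_0+\mathbf e$, where $\|\mathbf e\|_2\le\eta$, and is estimated by
\begin{equation}\label{eq:BP}
\hat x\in\arg\min\{\|x\|_1:\ \|y-\M x\|_2\le\eta\}.
\end{equation}
Write $\sigma_s(x_0)_1$ for the $\ell_1$-distance from $x_0$ to the $s$-sparse vectors. We say that SRSR of order $s$ holds with constants $C,D$ if, for all $x_0,\mathbf e,\eta$ and every minimizer $\hat x$,
\[
\|x_0-\hat x\|_1\le C\sigma_s(x_0)_1+D\sqrt s\,\eta,
\qquad
\|x_0-\hat x\|_2\le \frac{C}{\sqrt s}\sigma_s(x_0)_1+D\eta .
\]
For $R\subseteq\{1,\dots,p\}$, let $\M_R$ be the corresponding column submatrix and let $\lambda_-(R)\le\lambda_+(R)$ be the extreme eigenvalues of $\M_R^\star\M_R$. The largest squared column norm is $b(\M):=\max_j\lambda_+(\{j\})$.

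\subsection{Main Result: an Optimal Passage from Deviations to SRSR}
Suppose that $\M$ is random, and that we only know a deviation inequality for $\lambda_\pm(R)$, valid for each fixed~$R$. For which $s$ does SRSR follow?

Dallaporta and De Castro \cite{DD} studied this question when $n/p\to\delta$ and $s/n\to\rho$. They assume that for all $0<\brho<(33-5\sqrt{41})/8$, all large $n$, all $R$ of size $\lfloor\brho n\rfloor$ and all $t$ in an interval $[0,t_1)$,
\begin{equation}\label{eq:DD}
\Prob\{\lambda_-(R)\le\ell\ \text{ or }\ \lambda_+(R)\ge u\}\le K(\brho)\,e^{-n\W(\brho,t)} .
\end{equation}
The rate $\W(\brho,\cdot)$ is continuous, strictly increasing and zero at $0$. In their eigenvalue and singular value models, respectively,
\begin{equation}\label{eq:lu}
(\ell,u)=\big((1-\sqrt{\brho})^2-t,\,(1+\sqrt{\brho})^2+t\big),\qquad
(\ell,u)=\big((1-\sqrt{\brho}-t)^2,\,(1+\sqrt{\brho}+t)^2\big).
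\end{equation}
Let $\He(x):=-x\log x-(1-x)\log(1-x)$. Theorems 2 and 3 of \cite{DD} give SRSR on explicit regions of $(\delta,\rho)$, on which one can find $t$ such that
\begin{equation}\label{eq:DDcond}
\W(\brho,t)>\delta^{-1}\He(\brho\delta),\qquad \brho=2\rho,\qquad 0<u/\ell<(4+\sqrt{41})^2/25 .
\end{equation}
As $\delta\to0$, their Gaussian example requires about $32.5\,s\log(p/n)$ measurements. With the exact Wishart rate, and with the sharp condition of Cai and Zhang \cite{CZ} in place of \eqref{eq:DDcond}, the constant drops to about $9.8$. This is still well above the constant $2e\simeq5.44$ that Donoho and Tanner \cite{DT} obtained for real Gaussian matrices by counting faces of polytopes.

We close this gap using eigenvalue deviations alone. Restricted Isometry Constants (RICs) compare the smallest eigenvalue of one submatrix with the largest eigenvalue of another. But when SRSR fails, a single submatrix must be badly conditioned. The two deviation rates then add up, while the choice of the submatrix is paid for only once. Our results are the following.

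\begin{itemize}
\item Let $n/p\to0$, and suppose that $\lambda_-(R)$ and $\lambda_+(R)$ jointly obey the real Wishart rate. Whatever the dependence between the entries, SRSR fails with probability at most
\[
\min\Big\{1,\ \frac{2e\,s\log(p/n)}{n}\Big\}^{n/2},
\]
up to an arbitrarily small loss in the exponent. Some ensemble obeying the same deviation inequality attains this bound (Theorem~\ref{thm:wishart}).
\item In the same regime, the deviation inequality for $\lambda_+(R)$ can be replaced by a bound on the column norms. We then find the optimal threshold and the optimal exponent for every continuous rate function of $\lambda_-(R)$ (Theorem~\ref{thm:lower}).
\item At fixed $\delta$, and under \eqref{eq:DD} itself, we obtain for every $\W$ a condition strictly weaker than those coming from \cite{DD} and \cite{CZ} (Theorem~\ref{thm:prop}).
\end{itemize}

\subsection{Byproduct Result: a Criterion on Individual Submatrices}
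For $\theta>1$ and $0\le\kappa<1$, set
\[
\alpha(\theta,\kappa):=\frac1\theta\Big(1-\kappa-2\sqrt{\kappa(\theta-1)}\Big)_+,
\qquad
\kappa_\theta:=\big(\sqrt\theta-\sqrt{\theta-1}\big)^2 .
\]
Thus $\alpha(\theta,\kappa)=0$ exactly when $\kappa\ge\kappa_\theta$, and $(1+\kappa_\theta)^2/(4\kappa_\theta)=\theta$.

\begin{thm}\label{thm:local}
Let $b\ge b(\M)$ be positive and let $\eps>0$. Assume one of the following.
\begin{enumerate}
\item[(a)] For some $s<r\le p$ and $0\le\kappa<1$, every $R$ of size $r$ satisfies
\[
\lambda_-(R)-\kappa\lambda_+(R)\ge b\,\big(\alpha(r/s,\kappa)+\eps\big).
\]
\item[(b)] For some $2\le k\le\min(s,p/2)$, every $R$ of size $2k$ satisfies
\[
\lambda_-(R)\ge b\,\Big(1-\frac{k-1}{2(s-1)}+\eps\Big).
\]
\end{enumerate}
Then SRSR of order $s$ holds with constants $C$ and $D/\sqrt b$, where $C$ and $D$ depend only on $\eps$ and, in case \textup{(a)}, on $\kappa$.
\end{thm}

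\begin{cor}\label{cor:cond}
Let $1<\theta\le r/s$, $r\le p$ and $\kappa>\kappa_\theta$. If $\lambda_-(R)>\kappa\lambda_+(R)$ for every $R$ of size $r$, then SRSR of order $s$ holds with constants $C$ and $D/\sqrt{b(\M)}$, where $C$ and $D$ depend only on $\theta$ and $\kappa$.
\end{cor}

\begin{rem}
Both statements are proved for group sparsity as well. There, each index $j$ stands for a group of $d$ columns, $x_j$ is a vector of length $d$, $\|x\|_1=\sum_j\|x_j\|_2$, and sparsity counts nonzero groups. Unless groups are mentioned, $d=1$.
\end{rem}

\subsection{Previous works on SRSR and deviation inequalities}
The gap between RIC bounds and the polytope thresholds was quantified by Blanchard, Cartis and Tanner \cite{BCT}, whose RIC bounds were improved in \cite{BT}. The sharp bound on the symmetric RIC of order $\theta s$ is $\sqrt{1-1/\theta}$ for $\theta\ge4/3$ \cite{CZ}, and $\theta/(4-\theta)$ for smaller $\theta$ \cite{ZL}. Recent works extend it to the Lasso \cite{Zh} and combine it with exact Gaussian RICs at fixed sparsity \cite{DJPY}. After rescaling $\M$, the condition of \cite{CZ} reads $\min_R\lambda_-(R)>\kappa_\theta\max_R\lambda_+(R)$. It should be compared with Corollary~\ref{cor:cond}.

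Better constants have come from methods that use much more of the law of $\M$. Face counting \cite{DT} relies on a uniformly distributed real kernel. Gaussian comparison gives the constant $8$ \cite[Chapter~9]{FR}. It was refined by Stojnic \cite{St}, and Oymak and Tropp \cite{OT} extended its basic form to independent entries. For one-sided information, Lecu\'e and Mendelson \cite[Theorem~B]{LM}, following Oliveira \cite{Ol}, used Maurey's empirical method to prove exact recovery when $\min_{|R|=r}\lambda_-(R)$ exceeds roughly $4bs/r$. Theorem~\ref{thm:local} removes the factor $4$.

Our proof of Theorem~\ref{thm:local} combines that method with the argument of Cai and Zhang. The splitting of a vector into a head and an average of sparse tails is theirs. Their two test vectors share a support, so that a criterion like Corollary~\ref{cor:cond} can also be extracted from their proof, although their theorem is stated for uniform constants. Averaging over subsets of the head is used in \cite{ZL}. We sample the tail with truncated inclusion probabilities, as in \cite{Ba}, by the determinantal design of Loonis and Mary \cite{LoM}. For the converse statements, we modify the rank-one counterexamples of \cite{DG,CZ} so that submatrices of all sizes are controlled at once, and we hide the result at a random location.

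\subsection{Outline}
Section~\ref{sec:main} states the probabilistic results, applies them to several ensembles, and ends with a table of constants. All proofs are in Appendix~\ref{app}.

\section{From joint deviations to optimal SRSR bounds}\label{sec:main}

We consider sequences of random matrices with $n\to\infty$. SRSR holds \emph{with overwhelming probability} if, for some constants $C,D$ independent of $n$, it fails with probability exponentially small in $n$.

\subsection{Using deviations in the proportional growth model}

\begin{thm}\label{thm:prop}
Let $n/p\to\delta\in(0,1)$, $0<\rho<\brho<1$, $s=\lfloor\rho n\rfloor$ and $r=\lfloor\brho n\rfloor$. In each of the following cases, SRSR of order $s$ holds with overwhelming probability.
\begin{enumerate}
\item[(i)] Hypothesis \eqref{eq:DD} holds, $(\brho,t)$ lies in its range, the pair \eqref{eq:lu} has $\ell>0$, and
\[
\W(\brho,t)>\delta^{-1}\He(\brho\delta),\qquad \rho<\brho\,\frac{\ell u}{\ell+u-1}.
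\]
\item[(ii)] For some $\kappa>\kappa_{\brho/\rho}$ and some $W>\delta^{-1}\He(\brho\delta)$,
\[
\max_{|R|=r}\Prob\{\lambda_-(R)\le\kappa\lambda_+(R)\}\le e^{-nW+o(n)} .
\]
This hypothesis is scale invariant, and $D$ is to be read as $D/\sqrt{b(\M)}$.
\end{enumerate}
\end{thm}

In (i), the condition of \cite{CZ} would give the factor $4\ell u/(\ell+u)^2$. This is strictly smaller than ours, since $\ell+u>2$ in \eqref{eq:lu}. Under \eqref{eq:DDcond} both factors exceed $25/41$, while $\rho/\brho=1/2$.

\subsection{Using joint deviations of the two extreme eigenvalues}
From now on we work in the regime
\begin{equation}\label{eq:regime}
s\to\infty,\qquad \frac pn\to\infty,\qquad \frac{n}{s\log(p/n)}\to c\in(0,\infty),
\end{equation}
which corresponds to Regime (c) in \cite{DD}. Here $s=o(n)$, so the bulk edges $(1\pm\sqrt{\brho})^2$ merge at~$1$. We say that $\M$ has \emph{SRSR exponent at least $E$} if, for every $E'<E$, there are constants $C,D$ for which SRSR of order $s$ fails with probability at most $e^{-nE'}$ for large $n$.

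Put $I(x):=x-1-\log x$, $\lo(R):=\min(\lambda_-(R),1)$ and $\up(R):=\max(\lambda_+(R),1)$, with $\lo(\emptyset)=\up(\emptyset)=1$. For $\beta>0$, let $\mathcal W_\beta$ be the class of ensembles such that, for every sequence $r=o(n)$ and all fixed $0<\ell\le1\le u$,
\begin{equation}\label{eq:Wbeta}
\max_{|R|\le r}\Prob\{\lo(R)\le\ell\ \text{ and }\ \up(R)\ge u\}\le\exp\Big(-\frac{\beta n}2\big(I(\ell)+I(u)\big)+o(n)\Big).
\end{equation}
This is the rate of real ($\beta=1$) and complex ($\beta=2$) Wishart matrices; see Proposition~\ref{prop:ex}.

\begin{thm}\label{thm:wishart}
Assume \eqref{eq:regime}, let $\M\in\mathcal W_\beta$, and set
\[
E_\beta(c):=\frac\beta2\Big(\log\frac{\beta c}{2e}\Big)_+ .
\]
\begin{enumerate}
\item[(i)] $\M$ has SRSR exponent at least $E_\beta(c)$. In particular, SRSR holds with overwhelming probability when $c>2e/\beta$. This last conclusion needs \eqref{eq:Wbeta} only for $r=\lceil es\rceil$, and it holds for groups too.
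\item[(ii)] There is an ensemble $\M'\in\mathcal W_\beta$, with $n+o(n)$ rows and $p+o(n)$ exchangeable columns, with the following property. With probability at least $e^{-nE_\beta(c)}$, some $s$-sparse $x_0$ is not the unique solution of \eqref{eq:BP} with $\eta=0$. When $c\le2e/\beta$, this probability is one.
\end{enumerate}
\end{thm}

On the event in (ii), SRSR fails for all $C,D$. Hence neither the threshold nor the exponent in (i) can be improved. By exchangeability, it does not help to assume, as in \cite{DD}, that submatrices of equal size are identically distributed.

\subsection{Using deviations of the smallest eigenvalue only}
Let $w:(0,1]\to[0,\infty)$ be continuous and nonincreasing, with $w(1)=0$. Let $\mathcal L_w$ be the class of ensembles such that $b(\M)\le1+o(1)$, with a deterministic $o(1)$, and such that for every $r=o(n)$ and every fixed $\ell\in(0,1)$,
\begin{equation}\label{eq:Lw}
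\max_{|R|\le r}\Prob\{\lo(R)\le\ell\}\le e^{-nw(\ell)+o(n)} .
\end{equation}
If the bound on $b(\M)$ only holds with probability tending to one, one may condition on it. Define
\[
\varphi(\theta):=\begin{cases}1-\theta/4,&0\le\theta\le2,\\ 1/\theta,&\theta\ge2,\end{cases}
\qquad
c_\star(w):=\inf_{\theta>0}\frac{\theta}{w(\varphi(\theta))},
\qquad
E_w(c):=\sup_{\theta\ge0}\Big\{w(\varphi(\theta))-\frac\theta c\Big\}.
\]
Note that $E_w(c)\ge0$, with strict inequality exactly when $c>c_\star(w)$.

\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime} and let $\M\in\mathcal L_w$.
\begin{enumerate}
\item[(i)] $\M$ has SRSR exponent at least $E_w(c)$. In particular, SRSR holds with overwhelming probability when $c>c_\star(w)$.
\item[(ii)] There is an ensemble $\M'\in\mathcal L_w$, with $n+o(n)$ rows and $p+o(n)$ exchangeable columns, such that with probability at least $e^{-nE_w(c)}$ some $s$-sparse $x_0$ is not the unique solution of \eqref{eq:BP} with $\eta=0$. When $c\le c_\star(w)$, this probability is one.
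\end{enumerate}
\end{thm}

\subsection{Ensembles obeying these deviations}
Let $\mathbf Z$ denote a matrix with $n$ rows and independent standard Gaussian entries, real ($\beta=1$) or complex ($\beta=2$).

\begin{prop}\label{prop:ex}
Assume \eqref{eq:regime}. The ensemble $\mathbf Z/\sqrt n$ belongs to $\mathcal W_\beta$. If $c>2e/\beta$, then SRSR holds with overwhelming probability for:
\begin{enumerate}
\item[(a)] $\mathbf Z/\sqrt n$, with groups of any size $d=o(\log(p/n))$;
\item[(b)] any matrix in which every $\lceil es\rceil$ columns are distributed as those of $\mathbf Z/\sqrt n$;
\item[(c)] $\mathbf Z\Phi/\sqrt n$, where $\Phi$ is deterministic and its RICs of order $\lceil es\rceil$ tend to zero.
\end{enumerate}
Moreover, suppose that the rows $X_i$ of $\sqrt n\,\M$ are real and independent, with $\E\langle X_i,y\rangle^2=1$ and $\E\langle X_i,y\rangle^4\le m_4$ for all unit vectors $y$. If $b(\M)\le1+o(1)$ with probability tending to one and $c>27m_4/2$, then SRSR holds with probability tending to one.
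\end{prop}

For instance, $(e+\eps)s\log(p/n)$ complex Gaussian measurements recover all complex $s$-sparse vectors. In (c), when $s\le p^{1/2-\eps}$, one may take for $\Phi$ a typical normalized Fourier submatrix with about $s\log^5p$ rows \cite{RV}. Such compositions are a standard way to obtain fast transforms (see \cite{AR}), and this one can be applied to a vector in $O(p\log p)$ operations.

\subsection{Summary of the bounds}
The table gives the value of $c$ above which SRSR is guaranteed, for the real Gaussian rates.

\medskip
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Deviation inequality & \cite{DD} & \cite{DD} with \cite{CZ} & This paper\\
\hline\hline
Davidson--Szarek \cite{DS} & $32.5$ & $22.2$ & $21.3$\\ \hline
Wishart, each eigenvalue separately & $15.3$ & $9.8$ & $8.9$\\ \hline
Wishart, both eigenvalues jointly & $15.3$ & $9.8$ & $2e\simeq5.44$ (optimal)\\ \hline
Wishart, $\lambda_-$ and column norms & none & none & $12.35$ (optimal)\\ \hline
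\end{tabular}
\end{center}
\medskip

The entries are rounded values of the following expressions. For a level $\Lambda>0$, let $\ell<1<u$ be $(1\mp\sqrt{2\Lambda})^2$ in the first row (with $\Lambda<1/2$), and the solutions of $I=2\Lambda$ in the second. The first column is $2/\Lambda$ at the level where $u/\ell=(4+\sqrt{41})^2/25$. The next two are the minima over $\Lambda$ of $(\ell+u)^2/(4\ell u\Lambda)$ and of $(\ell+u-1)/(\ell u\Lambda)$. The last entry of the table is $c_\star(I/2)$.

\begin{rem}
Optimality is meant over all ensembles obeying the given inequality. We claim no improvement on \cite{DT,St} for real matrices with independent Gaussian entries. We also do not determine the optimal region at fixed $\delta$, nor the optimal constants in the first two rows.
\end{rem}

\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Theorem~\ref{thm:local}}
We start with the sampling design of \cite{LoM}.

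\begin{lem}\label{lem:dpp}
Let $(\pi_j)$ be finitely many numbers in $[0,1]$ whose sum is at most an integer $m\ge1$. There is a random set $T$ with $|T|\le m$ and $\Prob\{j\in T\}=\pi_j$ such that, for all vectors $a_j$ of a Euclidean space,
\[
\E\Big\|\sum_j(\one_{j\in T}-\pi_j)a_j\Big\|_2^2\le\sum_j\pi_j\|a_j\|_2^2 .
\]
If $\sum_j\pi_j=m$, then $|T|=m$.
\end{lem}

\begin{proof}
After adding dummy indices with $a_j=0$, we may assume that the sum is $m$. By the Schur--Horn theorem, there is an orthogonal projector $P$ of rank $m$ with diagonal $(\pi_j)$. The determinantal process with kernel $P$ has exactly $m$ points. Its indicators have means $\pi_j$ and covariances $\pi_i\one_{i=j}-P_{ij}^2$. The left-hand side therefore equals $\sum_j\pi_j\|a_j\|_2^2-\sum_{i,j}P_{ij}^2\langle a_i,a_j\rangle$. The last sum is nonnegative by the Schur product theorem.
\end{proof}

\subsubsection*{Reductions}
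By scaling, assume $b=1$. We shall find $\zeta<1$ and $\tau>0$, depending only on $\eps$ and $\kappa$, such that
\begin{equation}\label{eq:NSP}
\|v_S\|_2\le\frac\zeta{\sqrt s}\|v_{S^c}\|_1+\tau\|\M v\|_2\qquad\text{for all $v$ and all $|S|=s$.}
\end{equation}
This implies SRSR by a standard argument \cite[Chapter~4]{FR}, which we recall because it also covers groups. Let $v=\hat x-x_0$, and let $S_0$ index the $s$ largest entries of $x_0$. Then $\|\M v\|_2\le2\eta$ and $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1+2\sigma_s(x_0)_1$. By \eqref{eq:NSP}, $\|v_{S_0}\|_1\le\zeta\|v_{S_0^c}\|_1+2\tau\sqrt s\,\eta$. Hence
\[
\|v\|_1\le\frac4{1-\zeta}\big(\sigma_s(x_0)_1+\tau\sqrt s\,\eta\big).
\]
If $S$ indexes the $s$ largest entries of $v$, then $\|v_{S^c}\|_2\le\|v\|_1/\sqrt s$. So \eqref{eq:NSP} gives $\|v\|_2\le2\|v\|_1/\sqrt s+2\tau\eta$.

To prove \eqref{eq:NSP}, write $v_j=x_j\omega_j$, with $x_j\ge0$ and $\omega_j$ of norm one, and put $a_j:=\M_{\{j\}}\omega_j$. Define $Ay:=\sum_jy_ja_j$ for $y\in\R^p$, and regard the target as a real Euclidean space. Then $Ax=\M v$ and $\|a_j\|_2\le1$. For $y$ supported in $R$,
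\[
\lambda_-(R)\|y\|_2^2\le\|Ay\|_2^2\le\lambda_+(R)\|y\|_2^2 .
\]
It is enough to treat the set $S$ of the $s$ largest entries of $x$. We may also assume that
\begin{equation}\label{eq:cone}
\|x_{S^c}\|_1<\sqrt s\,\|x_S\|_2/\zeta ,
\end{equation}
since otherwise \eqref{eq:NSP} is trivial. It remains to bound $\|Ax\|_2/\|x_S\|_2$ from below.

\subsubsection*{Case \textup{(a)}}
Set $\theta:=r/s$, $m:=r-s$ and $\zeta:=e^{-\eps/4}$. If $x$ is $r$-sparse, then $\|Ax\|_2^2\ge\eps\|x\|_2^2$ and we are done. Otherwise $x$ has more than $m$ nonzero entries outside $S$, so there is $t>0$ with
\[
\sum_{j\notin S}\min(1,x_j/t)=m .
\]
In particular $t\le\|x_{S^c}\|_1/m$. Let $S^+:=S\cup\{j:x_j\ge t\}$. The numbers $\pi_j:=x_j/t$, $j\notin S^+$, sum to the integer $m':=r-|S^+|\le m$. This integer is positive because $x$ is not $r$-sparse. Draw $T$ as in Lemma~\ref{lem:dpp}, with $m'$ points, and put
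\[
h:=x_{S^+},\qquad z:=h+t\one_T,\qquad R:=S^+\cup T .
\]
Then $|R|=r$ and $\E z=x$. The quantity $\|z\|_2^2=\|h\|_2^2+m't^2$ is not random, and
\begin{equation}\label{eq:var}
\E\|Az\|_2^2\le\|Ax\|_2^2+m't^2 .
\end{equation}
By \eqref{eq:cone}, $m't^2\le s\|h\|_2^2/(\zeta^2m)$. Therefore
\begin{equation}\label{eq:thetaprime}
\theta':=\frac{\|z\|_2^2}{m't^2}\ge1+\zeta^2(\theta-1).
\end{equation}

Let $\hat z:=z/\|z\|_2$ and $\hat h:=h/\|h\|_2$, so that $\langle\hat z,\hat h\rangle=\sqrt{1-1/\theta'}$. Set
\[
\kappa':=\min(\kappa,\kappa_{\theta'}),\qquad \gamma:=\sqrt{\kappa'\theta'},\qquad
\nu:=1-\kappa'-2\sqrt{\kappa'(\theta'-1)}=\theta'\alpha(\theta',\kappa).
\]
We have $0\le\nu\le1$, and $\gamma\le1$ because $\kappa_{\theta'}\le1/\theta'$. On the plane spanned by $\hat z$ and $\hat h$, the symmetric matrix
\[
\nu\,\hat z\hat z^\top+\gamma\,(\hat z\hat h^\top+\hat h\hat z^\top)
\]
has trace $\nu+2\gamma\sqrt{1-1/\theta'}=1-\kappa'$ and determinant $-\gamma^2/\theta'=-\kappa'$. It is thus equal to $y_1y_1^\top-\kappa'y_2y_2^\top$ for two unit vectors $y_1,y_2$ supported in $R$. For every outcome of $T$, it follows that
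\[
\alpha(\theta,\kappa)+\eps\le\lambda_-(R)-\kappa'\lambda_+(R)\le\|Ay_1\|_2^2-\kappa'\|Ay_2\|_2^2
=\nu\|A\hat z\|_2^2+2\gamma\langle A\hat h,A\hat z\rangle .
\]
If $\kappa=0$, then $\gamma=0$. If $\kappa>0$, then $\|A\hat h\|_2^2\le\lambda_+(R)\le\lambda_-(R)/\kappa\le1/\kappa$. In both cases $\gamma\|A\hat h\|_2\le K$, with $K$ depending only on $\kappa$. Put $\xi:=\|Ax\|_2/\|z\|_2$. Taking expectations and using \eqref{eq:var}, we get
\[
\alpha(\theta,\kappa)+\eps\le\alpha(\theta',\kappa)+\xi^2+2K\xi .
\]
The function $\mu\mapsto\alpha(1+\mu,\kappa)$ is nonincreasing. Where it is positive,
\[
-\mu\,\partial_\mu\alpha=\frac{\sqrt{\kappa\mu}}{1+\mu}+\frac{\mu\,\alpha}{1+\mu}\le\frac12+\frac14 .
\]
It is therefore $1$-Lipschitz in $\log\mu$, and \eqref{eq:thetaprime} gives $\alpha(\theta',\kappa)\le\alpha(\theta,\kappa)+\eps/2$. Hence $\xi^2+2K\xi\ge\eps/2$. Since $\|z\|_2\ge\|x_S\|_2$, this is the required lower bound.

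\subsubsection*{Case \textup{(b)}}
Set
\[
\zeta:=(1+\eps)^{-1/2},\qquad q:=\frac{k-1}{2(s-1)}\le\frac12,\qquad F:=\frac sk\|x_S\|_2^2,\qquad t:=\frac{\sqrt s\,\|x_S\|_2}{\zeta k}.
\]
Since $\lambda_-(R)\le1$, the hypothesis forces $\eps\le q$. For $j\notin S$ we have $x_j\le\|x_S\|_2/\sqrt s\le t$. By \eqref{eq:cone}, the numbers $\pi_j:=x_j/t$, $j\notin S$, have sum at most $k$. Draw $T$ as in Lemma~\ref{lem:dpp}, and independently draw a uniform $k$-subset $S'$ of $S$. The vector
\[
z:=(s/k)\,x_{S'}+t\one_T
\]
is $2k$-sparse and has mean $x$. Moreover $\E\|z\|_2^2=F+G$, where $G:=t^2\sum_j\pi_j\le(1+\eps)F$.

The covariance matrix of $\one_{S'}$ is $\frac{k(s-k)}{s(s-1)}$ times an orthogonal projector. Together with Lemma~\ref{lem:dpp}, this gives
\[
(1-q+\eps)(F+G)\le\E\|Az\|_2^2\le\|Ax\|_2^2+\frac{s-k}{s-1}F+G .
\]
As $(s-k)/(s-1)=1-2q$, we conclude that
\[
\|Ax\|_2^2\ge\big[(q+\eps)-(q-\eps)(1+\eps)\big]F\ge\eps F\ge\eps\|x_S\|_2^2 .
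\]
This proves Theorem~\ref{thm:local}.\qed

\subsection{Proof of Corollary~\ref{cor:cond}}
Let $b:=b(\M)$, which is positive. As $r\ge2$, each index $j$ lies in a set $R'$ of size $r$ containing an index that attains $b$. Thus $\lambda_+(\{j\})\ge\lambda_-(R')\ge\kappa b$. Every $R$ of size $r$ then satisfies
\[
\lambda_-(R)-\kappa_\theta\lambda_+(R)\ge(\kappa-\kappa_\theta)\lambda_+(R)\ge(\kappa-\kappa_\theta)\kappa b .
\]
Since $\alpha(r/s,\kappa_\theta)=0$, Theorem~\ref{thm:local}(a) applies.\qed

\subsection{Proof of Theorem~\ref{thm:prop}}
There are at most $\exp(n\delta^{-1}\He(\brho\delta)+o(n))$ sets of size $r$. Part (ii) follows from a union bound and Corollary~\ref{cor:cond}, applied with $\theta$ slightly smaller than $\brho/\rho$.

For (i), the union bound shows that $\ell<\lambda_-(R)\le\lambda_+(R)<u$ for all $R$ of size $r$, outside an event of exponentially small probability. Recall that $0<\ell<1<u$ and $\ell+u>2$. Put
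\[
\theta_0:=\frac{\ell+u-1}{\ell u}=1+\frac{(1-\ell)(u-1)}{\ell u},\qquad \kappa:=\frac{\ell(1-\ell)}{u(u-1)}\in(0,1).
\]
Then $\sqrt{\kappa(\theta_0-1)}=(1-\ell)/u$, and substitution gives
\[
\alpha(\theta_0,\kappa)=\frac{\ell(\ell+u-2)}{u-1}=\ell-\kappa u>0 .
\]
The function $\alpha(\cdot,\kappa)$ is strictly decreasing where it is positive, and $r/s\to\brho/\rho>\theta_0$. So there are $b>1$ and $\eps>0$ such that $\ell-\kappa u\ge b(\alpha(r/s,\kappa)+\eps)$ for large $n$.

It remains to bound $b(\M)$. Choose $\brho',t'>0$ so small that the corresponding upper value in \eqref{eq:lu} is less than $b$. Cover $\{1,\dots,p\}$ by a bounded number of sets of size $\lfloor\brho'n\rfloor$. Since $\W(\brho',t')>0$, inequality \eqref{eq:DD} shows that $\Prob\{b(\M)>b\}$ is exponentially small. Theorem~\ref{thm:local}(a) concludes.\qed

\subsection{Proof of Theorems~\ref{thm:wishart}(i) and~\ref{thm:lower}(i)}
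Under \eqref{eq:regime}, $\log(n/s)=o(\log(p/n))$. Hence, whenever $r/s\to\theta>0$,
\begin{equation}\label{eq:entropy}
\log\binom pr\le r\log\frac{ep}r=\frac{\theta n}c+o(n).
\end{equation}

Let $\M$ satisfy \eqref{eq:Wbeta}. Fix $\theta>1$, $r:=\lceil\theta s\rceil$ and $\kappa\in(\kappa_\theta,1)$, and take a grid $1=u_0<\dots<u_J=1/\kappa$. If $\lambda_-(R)\le\kappa\lambda_+(R)$, then $\lo(R)\le\min(1,\kappa\up(R))$. So for some $i<J$ we have $\lo(R)\le\kappa u_{i+1}$ and $\up(R)\ge u_i$. Apply \eqref{eq:Wbeta} to these $J$ events, and then refine the grid. Since
\[
\min_{u>0}\big\{I(\kappa u)+I(u)\big\}=\log\frac{(1+\kappa)^2}{4\kappa},
\]
with the minimum at $u=2/(1+\kappa)$, we obtain
\[
\max_{|R|=r}\Prob\{\lambda_-(R)\le\kappa\lambda_+(R)\}\le\exp\Big(-\frac{\beta n}2\log\frac{(1+\kappa)^2}{4\kappa}+o(n)\Big).
\]
The logarithm tends to $\log\theta$ as $\kappa\downarrow\kappa_\theta$. Also, \eqref{eq:Wbeta} applied to a singleton gives $\Prob\{b(\M)\le\ell\}\le e^{-\beta nI(\ell)/2+o(n)}$, and $I(\ell)\to\infty$ as $\ell\to0$. By Corollary~\ref{cor:cond} and \eqref{eq:entropy}, the SRSR exponent is at least
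\[
\frac\beta2\log\theta-\frac\theta c .
\]
If $c>2e/\beta$, this equals $E_\beta(c)$ at $\theta=\beta c/2$, and it is already positive at $\theta=e$. If $c\le2e/\beta$, there is nothing to prove. This establishes Theorem~\ref{thm:wishart}(i).

Now let $\M\in\mathcal L_w$ and $E'<E_w(c)$. By continuity, there are $\theta>0$ and $\ell\in(\varphi(\theta),1)$ such that $w(\ell)-\theta/c>E'$. Take $r:=\lceil\theta s\rceil$ if $\theta\ge2$, and $r:=2\lfloor\theta s/2\rfloor$ if $\theta<2$. By \eqref{eq:Lw} and \eqref{eq:entropy}, for large $n$ all sets of size $r$ satisfy $\lambda_-(R)>\ell$ with probability at least $1-e^{-nE'}$. Choose $b>1$ and $\eps>0$ with $b(\varphi(\theta)+\eps)<\ell$. For large $n$, Theorem~\ref{thm:local}(a) with $\kappa=0$ applies when $\theta\ge2$, and Theorem~\ref{thm:local}(b) applies when $\theta<2$.\qed

\subsection{Proof of Theorems~\ref{thm:wishart}(ii) and~\ref{thm:lower}(ii)}
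Write $E$ for $E_\beta(c)$ or $E_w(c)$. If $E=\infty$, it suffices to permute the columns of $\M$ at random, so assume that $E$ is finite.

\subsubsection*{The construction}
Choose integers $L\to\infty$ such that $N:=(L+1)s=o(n)$. Split $\{1,\dots,N\}$ into sets $U$ and $V$ of sizes $s$ and $Ls$. For a parameter $a>0$ to be chosen, let
\[
\Gamma:=\mathrm{Id}_N-\frac{\one_U\one_U^\top}s-\frac{\one_V\one_V^\top}{Ls}+\frac as\,\one\one^\top .
\]
The first three terms form an orthogonal projector. Thus $\Gamma$ is positive semidefinite, and its kernel contains $\one_U-\one_V/L$.

Let $\mathbf B:=\Gamma^{1/2}$ with probability $e^{-nE}$, and $\mathbf B:=\mathrm{Id}_N$ otherwise. Let $\M'$ be the block-diagonal matrix $\mathrm{diag}(\M,\mathbf B)$ with its columns permuted uniformly at random. The permutation, $\mathbf B$ and $\M$ are independent. The dimensions of $\M'$ satisfy \eqref{eq:regime} with the same $c$.

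When $\mathbf B=\Gamma^{1/2}$, the permuted copies of $\one_U$ and $\one_V/L$ have the same image under $\M'$ and the same $\ell_1$-norm. The first one is $s$-sparse, and it is not the unique solution of \eqref{eq:BP}. It remains to check that $\M'$ obeys the same deviation inequality as $\M$.

\subsubsection*{The submatrices}
Fix a set $R$ of at most $r=o(n)$ columns of $\M'$. It consists of a set $R_1$ of columns of $\M$ and a set $R_2$ of columns of $\mathbf B$. The two blocks are orthogonal, so
\begin{equation}\label{eq:split}
\lo(R)=\min(\lo(R_1),\lo(R_2)),\qquad \up(R)=\max(\up(R_1),\up(R_2)).
\end{equation}
Put $\theta:=|R_2|/s$. For large $n$, any $j$ given columns of $\mathbf B$ all fall in $R$ with probability at most $(n/p)^j$. Hence, uniformly in $R$ and for $\theta_1$ in bounded subsets of $\R$,
\begin{equation}\label{eq:overlap}
\Prob\{\mathbf B=\Gamma^{1/2},\ \theta\ge\theta_1\}\le e^{-nE}\,2^N(n/p)^{\theta_1s}=e^{-n(E+\theta_1/c)+o(n)} .
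\end{equation}

Suppose that $\mathbf B=\Gamma^{1/2}$. Write $|R_2\cap U|=fs$ and $|R_2\cap V|=\mu s$, so that $f\le1$ and $f+\mu=\theta$. On the span of the normalized indicators of these two sets, the principal submatrix of $\Gamma$ indexed by $R_2$ acts as $Q-\mathrm{diag}(0,\mu/L)$, where
\[
Q:=\begin{pmatrix}1-f+af&a\sqrt{f\mu}\\ a\sqrt{f\mu}&1+a\mu\end{pmatrix}.
\]
On the orthogonal complement it is the identity. If $f$ or $\mu$ vanishes, $Q$ only has an extra eigenvalue $1$, which does not affect what follows. We compute
\begin{equation}\label{eq:trdet}
\tr Q=2-f+a\theta,\qquad \det Q=(1-f)(1+a\mu)+af=1-f+a\theta-af\mu .
\end{equation}
Since $\det(Q-\mathrm{Id})=-af\mu\le0$, the eigenvalues of $Q$ satisfy $q_-\le1\le q_+$. Consequently
\begin{equation}\label{eq:q}
\lo(R_2)\ge q_--\theta/L,\qquad \up(R_2)\le q_+ .
\end{equation}

\subsubsection*{The class $\mathcal W_\beta$}
Take $a:=2/(\beta c)$. By \eqref{eq:trdet} and the arithmetic--geometric mean inequality, $\det Q\ge1-f+af\ge a^f$. Therefore
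\begin{equation}\label{eq:key}
\frac\beta2\big(I(q_-)+I(q_+)\big)=\frac\beta2\big(\tr Q-2-\log\det Q\big)\le\frac\theta c+\frac{\beta f}2\log\frac{\beta c}{2e}\le\frac\theta c+E .
\end{equation}
Fix $0<\ell\le1\le u$ and put $\Lambda:=\frac\beta2(I(\ell)+I(u))$. We claim that
\begin{equation}\label{eq:block}
\Prob\{\lo(R_2)\le\ell,\ \up(R_2)\ge u\}\le e^{-n\Lambda+o(n)} .
\end{equation}
This is trivial if $\Lambda=0$. If $\Lambda>0$, the event forces $\mathbf B=\Gamma^{1/2}$. Then either $\theta\ge c\Lambda$, or \eqref{eq:q} gives $q_-\le\min(1,\ell+c\Lambda/L)$ and $q_+\ge u$. By \eqref{eq:key} and the continuity of $I$, in both cases $\theta\ge c(\Lambda-E)-o(1)$, with a deterministic $o(1)$. Now \eqref{eq:block} follows from \eqref{eq:overlap}.

By \eqref{eq:split}, the event $\{\lo(R)\le\ell,\ \up(R)\ge u\}$ is the union of the four events
\[
\{\lo(R_1)\le\ell_1,\ \up(R_1)\ge u_1\}\cap\{\lo(R_2)\le\ell_2,\ \up(R_2)\ge u_2\},
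\]
where $\{\ell_1,\ell_2\}=\{\ell,1\}$ and $\{u_1,u_2\}=\{u,1\}$. Conditionally on $\mathbf B$ and on the permutation, the first event is bounded by \eqref{eq:Wbeta}, uniformly in $R_1$. The second is then bounded by \eqref{eq:block}. Since $I(1)=0$, the two rates add up to $\Lambda$. Hence $\M'\in\mathcal W_\beta$.

\subsubsection*{The class $\mathcal L_w$}
Take $a:=\sqrt s$. The diagonal entries of $\Gamma$ are at most $1+s^{-1/2}$, so $b(\M')\le1+o(1)$.

We have $f\mu\le\theta^2/4$, and $f\mu\le\theta-1$ when $\theta\ge2$, because $f\le1$. That is, $f\mu\le\theta(1-\varphi(\theta))$. For $\theta>0$, \eqref{eq:trdet} then gives
\[
q_-\ge\frac{\det Q}{\tr Q}\ge\frac{a\theta\varphi(\theta)}{2+a\theta}\ge\varphi(\theta)-\frac2{a\theta}.
\]
Also $Q\succeq\mathrm{diag}(1-f,1)$, so $q_-\ge\varphi(\theta)-\theta$. Together with \eqref{eq:q}, these two bounds yield
\[
\lo(R_2)\ge\varphi(\theta)-\sqrt{2/a}-\theta/L .
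\]
Fix $\ell\in(0,1)$. The function $\varphi$ is continuous and strictly decreasing from $1$ to $0$, so $\ell=\varphi(\theta_\ell)$ for a unique $\theta_\ell$. The event $\lo(R_2)\le\ell$ forces $\mathbf B=\Gamma^{1/2}$ and $\theta\ge\theta_\ell-o(1)$. By the definition of $E_w(c)$, we have $E+\theta_\ell/c\ge w(\ell)$. So \eqref{eq:overlap} bounds the probability of this event by $e^{-nw(\ell)+o(n)}$. The same bound holds for $R_1$ by \eqref{eq:Lw}, and \eqref{eq:split} shows that $\M'\in\mathcal L_w$.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}
The Wishart rate is classical, and we include a short argument. By interlacing, it is enough to consider the Gram matrix $G$ of exactly $r\ge2$ columns of $\mathbf Z/\sqrt n$, with $r=o(n)$. For a fixed orthonormal pair $(y_1,y_2)$, the variables $\beta n\,y_i^\star Gy_i$ are independent and $\chi^2_{\beta n}$ distributed. For $\ell<1<u$, Chernoff's bound gives
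\[
\Prob\{y_1^\star Gy_1\le\ell,\ y_2^\star Gy_2\ge u\}\le e^{-\beta n(I(\ell)+I(u))/2}.
\]
A $1/4$-net of the sphere gives $\Prob\{\|G\|>K\}\le9^{2r}e^{-\beta nI(K/2)/2}$ for $K>2$. For fixed $\eps>0$, the set of orthonormal pairs contains an $\eps$-net of size $e^{O(r)}=e^{o(n)}$. On the event $\|G\|\le K$, replacing the two extreme eigenvectors by a nearby pair of the net changes each quadratic form by at most $2K\eps$. Take a union bound, and let $n\to\infty$, then $\eps\to0$, then $K\to\infty$. This proves \eqref{eq:Wbeta}. When $\ell=1$ or $u=1$, the same argument applies with a single vector.

Cases (a) and (b) follow from Theorem~\ref{thm:wishart}(i), since $\lceil es\rceil d=o(n)$. In case (c), use the polar decomposition $\Phi_R=O\,(\Phi_R^\star\Phi_R)^{1/2}$ for $|R|\le\lceil es\rceil$. The matrix $\mathbf ZO$ is standard Gaussian. So $\lambda_\pm(R)$ are within uniform factors $1+o(1)$ of the extreme eigenvalues of a Wishart matrix, and \eqref{eq:Wbeta} holds for $r=\lceil es\rceil$ by the continuity of $I$.

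For the last statement we average over the sphere, in the spirit of the PAC-Bayesian argument of \cite{Ol}. Let $2\le|R|=r=o(n)$, let $\sigma$ be the uniform probability measure on the unit sphere of $\R^R$, and let $t>0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E\int e^{-tn\|\M y\|_2^2}\,d\sigma(y)\le e^{n(-t+m_4t^2/2)} .
\]
Suppose that $\lambda_-(R)\le\ell<1$ and $b(\M)\le2$. The cap of radius $\eps<1$ around a bottom eigenvector has measure at least $(\eps/3)^r$. By rotational symmetry about that eigenvector, the mean of $\|\M y\|_2^2$ over the cap is at most
\[
\ell+\eps^2\,\frac{\tr(\M_R^\star\M_R)}{r-1}\le\ell+4\eps^2 .
\]
By Jensen's inequality, the integral is then at least $(\eps/3)^re^{-tn(\ell+4\eps^2)}$. Apply Markov's inequality with $t=(1-\ell)/m_4$, and let $\eps\to0$ after $n\to\infty$. This shows that $\M$, conditioned on $b(\M)\le1+o(1)$, belongs to $\mathcal L_w$ with $w(\ell)=(1-\ell)^2/(2m_4)$. The choice $\theta=3$ gives $c_\star(w)\le27m_4/2$, and Theorem~\ref{thm:lower}(i) concludes.\qed

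\end{document}
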